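# DENSITY DECONVOLUTION WITH HIDDEN HOLDING TIMES: THE MIXING RATE AS DEGREE OF ILL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density $g$ of variables $X_i$ from $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$, when the signal keeps each value for a random time before drawing a new one. The jumps are not observed. Stationary renewal signals of this kind are absolutely regular, and with Gaussian errors the existing theory gives the logarithmic rate of the independent case. We show that the true rate is set by the mixing coefficients. If $\beta_k$ has order $k^{-(1+\theta)}$ with $\theta>0$, the minimax $\mathbb L_2$-risk for Sobolev smoothness $\alpha\ge1/2$ has order $n^{-2\alpha/(2\alpha+2\theta+5)}$. Gaussian errors thus cost as much as ordinary smooth errors of order $\theta+2$. The estimator requires neither the law of the errors nor that of the holding times, whereas the lower bound holds even when both laws are known and all jumps are observed. A data-driven version adapts to $\alpha$ and $\theta$ up to a logarithmic factor. We also find the minimax rates for geometric and stretched exponential holding times.

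**Résumé**

Nous étudions la déconvolution d'un signal qui conserve chaque valeur pendant une durée aléatoire, les sauts n'étant pas observés. Si le mélange est arithmétique, la vitesse minimax en bruit gaussien est polynomiale, et nous la déterminons. Elle est atteinte sans connaître la loi du bruit ni celle des durées.

**Keywords and Phrases.** Absolute regularity. Change points. Density deconvolution. Minimax rates. Renewal processes. Unknown error distribution.

## 1. Introduction

We observe $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where the errors are i.i.d. and independent of the signal, and we wish to estimate the common density $g$ of the $X_i$'s. For an independent signal, Gaussian errors and Sobolev smoothness $\alpha$, the optimal integrated risk is of order $(\ln n)^{-\alpha}$. Such logarithmic rates go back to Carroll and Hall (1988) and Fan (1991).

Work on dependent signals has mostly aimed at preserving the rates of the independent case. Masry (1991) does so for kernel estimators. Comte and Taupin (2003) construct an adaptive penalized contrast estimator when $\beta_k\le Ck^{-(1+\theta)}$, $\theta>3$. Comte, Dedecker and Taupin (2008) need only summable coefficients when the errors are independent and super smooth. See also Lacour (2008) for hidden Markov chains, and Kulik (2008), who finds that long memory in a linear process leaves the logarithmic rate of the kernel estimator unchanged. These rates are minimax over all mixing signals, because that class contains the independent ones. This leaves open the best rate for a given form of dependence.

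There are reasons to expect a gain. Repeated measurements identify the error law (Kotlarski (1967), Li and Vuong (1998)). Averaging groups of unequal sizes leads to the heteroscedastic problem of Delaigle and Meister (2008). In both cases one knows which observations share a value. Maillet and Szymanski (2024) obtain polynomial rates for a noisy diffusion by local averaging, with a sampling step tending to zero. Gassiat, Le Corff and Lehéricy (2022) use dependence to dispense with the error law, at logarithmic rates.

We settle the question for signals which hold each value for a random time. This is the classical model of a noisy random step function (Yao (1984), Barry and Hartigan (1992)), also known as a renewal reward process (Taqqu and Levy (1986)). The sampling step and the noise level are fixed, and a typical value is held for a bounded time. If the holding times have tail $k^{-\gamma}$, which corresponds to $\theta=\gamma-2$, we estimate the Fourier transform $g^*(t)$ with quadratic risk
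$$C(1+t^2)^{\gamma}/n .$$
This holds for any unknown centered error law with eight moments. For Gaussian errors the order is optimal, even if the jumps are revealed. In this model, therefore, slower mixing gives faster rates, and hiding the jumps costs only a constant.

Locating the jumps first is not satisfactory. The chance of detecting a long run depends on its value and on those of its neighbors, and for smooth $g$ the resulting bias must be reduced below a high power of the inverse run length. We avoid segmentation altogether, by two devices. The first is a triangular linear system for $g^*$ which holds for every configuration of the jumps, and whose coefficients are means of observable quantities. The second is a weight which favors long runs but whose conditional mean does not depend on their values.

Section 2 presents the model and the estimators, and Section 3 the results. The proofs are in Section 4 and rely on the lemmas of Section 5.

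## 2. Description of the problem

### 2.1. Model and Assumptions

Write $u^*(t)=\int e^{\mathrm itx}u(x)dx$ and $f^*(t)=\mathbb Ee^{\mathrm it\varepsilon_1}$. The positive integers are cut into consecutive intervals, called *runs*, of lengths $T_0,T_1,\dots$, and $X_i=Y_r$ on run number $r$. Let $\mathbb P_r$ denote probability given $T_0,\dots,T_{r-1}$. We fix $L\ge2$, $\gamma>2$ and a positive function $F$.

**A1** The sequences $(T_r)$, $(Y_r)$ and $(\varepsilon_i)$ are independent. The errors are i.i.d., with $\mathbb E\varepsilon_1=0$, variance $\sigma^2$ and $\mathbb E\varepsilon_1^8\le L$.

**A2** The $Y_r$'s are i.i.d. with density $g$, $\mathbb EY_0^8\le L$ and $\int(|g^*|+|(g^*)'|)\le L$.

**A3** For all $k,r\ge1$,
$$\mathbb P(T_0\ge k)\le Lk^{1-\gamma},\qquad \mathbb P_r(T_r\ge k)\le Lk^{-\gamma},\qquad 1/L\le\mathbb P_r(T_r=1)\le1-1/L .$$

**A4** For all $k,r\ge1$, $\mathbb P_r(T_r\ge k)\ge F(k)$.

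The last part of **A2** is the $\mathbb L_1$ analogue of the conditions $g^*,(g^*)'\in\mathbb L_2$ of Comte and Taupin (2003). The errors need not have a density, and the holding times need not be independent or identically distributed.

The main example is the stationary renewal case, where $T_1,T_2,\dots$ are i.i.d. and $T_0$ has the residual life distribution. If $\mathbb P(T_1\ge k)\asymp k^{-\gamma}$, then $\mathbb P(X_1=X_{1+k})\asymp k^{1-\gamma}$. By renewal theory this is also the order of $\beta_k$ (see Davydov (1973) and Rogozin (1973)), so that $\theta=\gamma-2$. This fact serves only to interpret the results.

Smoothness is measured by the classes
$$\mathcal S_{\alpha,\nu,\rho}(Q)=\Big\{g:\int|g^*(t)|^2(1+t^2)^\alpha e^{2\rho|t|^\nu}dt\le Q\Big\},\tag{1}$$
where $\alpha,\nu,\rho\ge0$. Sobolev balls correspond to $\rho=\nu=0$.

### 2.2. The estimating equations and the estimators

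Put $\omega_0=1/(4L)$. Fix a frequency $t$ and integers $k,\ell$ with
$$k\ge64,\qquad |t|\le k\omega_0,\qquad1\le\ell<k .\tag{2}$$
Let $\omega=t/k$ and $c_l=g^*(l\omega)f^*(\omega)^l$, so that $g^*(t)=c_kf^*(\omega)^{-k}$. We first work on a *segment* of $N$ consecutive observations, relabeled $Z_1,\dots,Z_N$.

*Nuisance parameters.* These are
$$m=\mathbb EZ_1,\quad w=\operatorname{Var}Z_1,\quad\chi=\mathbb Ee^{\mathrm i\omega_0Z_1},\quad\psi(u)=\frac{\mathbb E[\varepsilon_1e^{\mathrm iu\varepsilon_1}]}{f^*(u)}\quad(|u|\le\omega_0).$$
Let $\langle\cdot\rangle$ denote the average over the pairs $(z,z')=(Z_i,Z_{i+1})$, $i<N$. Set $\hat m=\langle z\rangle$, $\hat\mu_{pq}=\langle(z-\hat m)^p(z'-\hat m)^q\rangle$, $\hat w=\hat\mu_{20}$, $\hat\chi=\langle e^{\mathrm i\omega_0z'}\rangle$, and
$$\hat v=\frac{3\hat w}2-\frac{\hat\mu_{31}-\hat\mu_{22}+\hat w^2}{2\hat\mu_{11}},\qquad
\hat\psi(u)=\frac{\langle[z'-\hat m-\hat v(z-\hat m)/\hat\mu_{11}]e^{\mathrm iuz'}\rangle}{\langle e^{\mathrm iuz'}\rangle}.\tag{3}$$
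The second formula is a variant of Kotlarski's identity.

*Windows.* For $1\le i\le N-3k$, window $i$ consists of the sites $i,\dots,i+3k$. We write formulas for a window starting at $0$, and use a superscript $i$ for their translates. For $1\le j\le k$, let $U_{l,j}=\exp\{\mathrm i\omega(Z_{l+1}+\dots+Z_j)\}$, with $U_{j,j}=1$, and
$$\begin{aligned}
S_j&=\big[w-(Z_0-m)(Z_0-Z_1+\psi(\omega))\big]U_{0,j},\\
B_{l,j}&=(Z_0-m)(Z_l-Z_{l+1}+\psi(\omega))\,U_{l,j}\qquad(1\le l<j),\\
B_{j,j}&=(Z_0-m)(Z_j-m).
\end{aligned}$$
Lemma 5.1 shows that $S_j-\sum_{l=1}^jc_lB_{l,j}$ is centered, wherever the jumps are. The remaining $2k$ sites provide the weight
$$A=\prod_{p=1}^k\Big(1-\frac{H(Z_{k+2p-1},Z_{k+2p})}{\sqrt k}\Big),\qquad H(z,z')=\operatorname{Re}\Big[\overline{(e^{\mathrm i\omega_0z'}-\chi)}\,(e^{\mathrm i\omega_0z'}-e^{\mathrm i\omega_0z})\Big].$$
Since $|H|\le4$, each factor lies in $[1/2,3/2]$. A hat on these variables means that $m,w,\chi,\psi$ are replaced by their estimates.

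*The system.* Let $\mathcal J=\{1,\dots,\ell\}\cup\{k\}$. Solve the triangular system
$$\sum_{l\in\mathcal J,\ l\le j}\Big(\sum_i\hat A^i\hat B^i_{l,j}\Big)\hat c_l=\sum_i\hat A^i\hat S^i_j,\qquad j\in\mathcal J.\tag{4}$$
The segment estimate $\check g^*(t)$ is the projection on the closed unit disc of
$$\hat c_k\exp\Big\{-\mathrm ik\int_0^\omega\hat\psi(u)du\Big\}.$$
It is set to $0$ if $N\le3k$, if a denominator vanishes, or if (4) is singular.

*The estimators.* Let $J$ be odd and $N=\lfloor n/(2J)\rfloor\ge1$. Cut the sample into $2J$ consecutive pieces of length $N$, called alternately gaps and segments, starting with a gap. In the spirit of the median of means (Nemirovsky and Yudin (1983)), let $\hat g^*(t)$ be the median of the $J$ segment estimates, taken separately for the real and imaginary parts. For $D\ge1$, let $\hat g_D$ and $g_D$ have Fourier transforms $\hat g^*\mathbb 1_{[-D,D]}$ and $g^*\mathbb 1_{[-D,D]}$.

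### 2.3. The aim of the study

Suppose for a moment that the errors are Gaussian and the jumps visible. The mean of a run of length $T$ has error variance $\sigma^2/T$, so it is informative at frequency $t$ when $T\gtrsim t^2$. About $n\,\mathbb P(T_1\ge t^2)$ runs qualify. For tails $k^{-\gamma}$ this suggests the variance $|t|^{2\gamma}/n$. Our aim is to attain this benchmark without seeing the jumps, and to prove that it cannot be beaten. Table 1 summarizes the outcome.

| $\mathbb P(T_1\ge k)$ | errors giving the same rate for an independent signal | rate |
|---|---|---|
| $T_1=1$ (classical) | Gaussian | $(\ln n)^{-\alpha}$ |
| $e^{-ck^b}$, $0<b\le1$ | super smooth, $\delta=2b/(1+b)$ | $(\ln n)^{-\alpha(1+b)/b}$ |
| $k^{-\gamma}$, $\gamma>2$ | ordinary smooth of order $\gamma$ | $n^{-2\alpha/(2\alpha+2\gamma+1)}$ |

Table 1. Minimax rates on Sobolev balls with Gaussian errors.

## 3. The results

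In the upper bounds, the constants $c,C>0$ depend only on $L$ and $\gamma$.

### 3.1. The arithmetical framework

**Theorem 3.1.** *Assume **A1**–**A4** with $F(k)=k^{-\gamma}/L$. Take*
$$k=\lceil t^2+64L^2\rceil,\qquad\ell=\min\big\{k-1,\ \lceil(N/k^\gamma)^{1/(2\gamma-2)}\rceil\big\}.\tag{5}$$
*There is an odd $J$, depending only on $\gamma$, such that for all $t\in\mathbb R$ and $D\ge1$,*
$$\mathbb E|\hat g^*(t)-g^*(t)|^2\le C\,\frac{(1+t^2)^\gamma}{n},\qquad
\mathbb E\|\hat g_D-g\|^2\le\|g-g_D\|^2+C\,\frac{D^{2\gamma+1}}n .$$

To dispense with $\gamma$ and $D$, let $J$ be the smallest odd integer above $\ln n$. For $K\in\{2,4,8,\dots\}$ with $K<N$, let $\hat\Gamma(K)$ be the median over the segments of
$$N^{-1}\sum_{i\le N-K}(Z_i-\hat m)(Z_{i+K}-\hat m).\tag{6}$$
Let $\hat K$ be the first such $K$ with $\hat\Gamma(K)\le n^{-1/4}$, and put
$$\hat\gamma=\max\Big\{2,\ 1+\frac{\ln n}{4\ln\hat K}\Big\},\qquad\lambda(t)=\frac{(1+t^2)^{\hat\gamma/2}\ln n}{\sqrt n},$$
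with $\hat\gamma=2$ if there is no such $K$. Compute $\hat g^*$ with $\hat\gamma$ in (5). Let $\tilde g$ be the projection, on the $\mathbb L_2$-ball of radius $\sqrt L$, of the function with Fourier transform
$$\hat g^*(t)\,\mathbb 1\{|t|\le n,\ |\hat g^*(t)|>2\lambda(t)\}.$$

**Theorem 3.2.** *Assume **A1**–**A4** with $F(k)=k^{-\gamma}/L$. The estimator $\tilde g$, which uses only the data and $L$, satisfies*
$$\mathbb E\|\tilde g-g\|^2\le C\inf_{D\ge1}\Big[\|g-g_D\|^2+\frac{D^{2\gamma+1}(\ln n)^2}{n}\Big].$$

### 3.2. Lighter tails

**Theorem 3.3.** *Assume **A1**–**A4**. Take any $k$ satisfying (2), $\ell=k-1$, and $J$ as in Theorem 3.1. Then*
$$\mathbb E|\hat g^*(t)-g^*(t)|^2\le\frac{C\exp(2\sigma^2t^2/k)}{n\,F(4k)^4}.$$
*In particular, if $F(k)=\exp(-Lk^b)$ with $0<b\le1$, the choice $k=\lceil64L(1+|t|)^{2/(1+b)}\rceil$ gives the bound $C\exp(C|t|^\delta)/n$, where $\delta=2b/(1+b)$.*

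### 3.3. Lower bounds and minimax rates

Let $\phi$ be the standard normal density. Suppose that $L\ge105$, that $\nu<2$, and that $Q$ exceeds the value at $\phi$ of the integral in (1). Let $\mathcal G$ be the set of densities in $\mathcal S_{\alpha,\nu,\rho}(Q)$ satisfying **A2**.

**Theorem 3.4.** *Let the errors be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, let $T_1,T_2,\dots$ be i.i.d., and put*
$$\mathcal I(t)=\mathbb E\exp\{-\sigma^2t^2/(T_1+\sigma^2)\}.$$
*Allow the estimators to use $\sigma$, the law of the holding times, and the holding times themselves. There is $c=c(\alpha,\nu,\rho,Q)>0$ such that, for $|t|\ge1$ and all integers $D\ge1$,*
$$\inf_{\hat z}\sup_{g\text{ satisfying }\mathbf{A2}}\mathbb E|\hat z-g^*(t)|^2\ge\frac c{1+n\mathcal I(t)},$$
$$\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\|\hat g-g\|^2\ge c\min\Big\{\frac1D,\ D^{-2\alpha}e^{-4\rho(2D)^\nu},\ \frac D{1+n\mathcal I(D)}\Big\}.$$

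**Corollary 3.1.** *In the setting of Theorem 3.4, assume **A1** and **A3**. Whether or not the jumps are observed, the minimax risk over $\mathcal G$ has the following order, attained by $\hat g_D$ for a suitable $D$.*

1) *Let **A4** hold with $F(k)=k^{-\gamma}/L$. The order is $n^{-2\alpha/(2\alpha+2\gamma+1)}$ for a Sobolev ball with $\alpha\ge1/2$. It is $(\ln n)^{(2\gamma+1)/\nu}/n$ when $\rho>0$ and $0<\nu<2$.*

2) *Let $e^{-Lk^b}\le\mathbb P(T_1\ge k)\le Le^{-k^b/L}$ with $0<b\le1$. The order is $(\ln n)^{-\alpha(1+b)/b}$ for a Sobolev ball with $\alpha\ge1/2$.*

**Remark 3.1.** Stationary renewal signals with $\gamma>5$ satisfy the mixing condition of Comte and Taupin (2003), whose bound for Gaussian errors is $(\ln n)^{-\alpha}$. Part 1 replaces the super smooth column of their Table 1 by its ordinary smooth column. Part 2 with $b=1$ covers the Markov chain which repeats its value with a fixed probability. However small this probability is, the rate of the independent case is squared.

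**Remark 3.2.** We do not treat nonsummable coefficients ($\gamma\le2$) or dependent errors. We do not claim that the logarithmic factor in Theorem 3.2 is necessary.

## 4. Proofs

Write $\mathbb E_T$ for expectation given all the holding times, and $v=\operatorname{Var}Y_0$. Since $\mathbb E|Z_1|\le2L$, we have for $|u|\le\omega_0$
$$|g^*(u)f^*(u)|\ge\tfrac12,\qquad|\psi(u)|\le2\sigma^2|u|,\qquad f^*(u)=\exp\Big\{\mathrm i\int_0^u\psi\Big\}.\tag{7}$$
The variable $Y_0-Y_1$ has density at most $L$ and second moment at most $2L$. Hence
$$v\ge c,\qquad1-|g^*(\omega_0)|^2=\mathbb E[1-\cos\omega_0(Y_0-Y_1)]\ge c.\tag{8}$$

A segment is called *fresh* if the signal is started at a fixed site before the segment and every run, including the first, obeys the bounds required for $r\ge1$ in **A3** and **A4**.

For a random variable $\xi$ and a number $z>0$, we write $\xi\preceq z$ if $\mathbb P(|\xi|>xz)\le Cx^{-\eta}$ for all $x>0$, where $\eta>0$ depends only on $\gamma$. This follows from $\mathbb E|\xi|\le Cz$. It is preserved by sums and products of two variables, with no independence needed. Moreover,
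$$\mathbb P(\mathcal H^c)\le Cz^\eta\quad\text{implies}\quad\mathbb 1_{\mathcal H^c}\preceq z.\tag{9}$$

### 4.1. The estimate on one segment

**Proposition 4.1.** *Consider a fresh segment, and let $\zeta=(k^\gamma/N)^{1/2}$.*

1) *Suppose that $F(k)=k^{-\gamma}/L$, $t^2\le k$, and $\ell=\min\{k-1,\lceil\vartheta\zeta^{-1/(\gamma-1)}\rceil\}$ with $c\le\vartheta\le C$. Then $\check g^*(t)-g^*(t)\preceq\zeta$.*

2) *For any $F$ and $\ell=k-1$, $\ \check g^*(t)-g^*(t)\preceq e^{\sigma^2t^2/k}F(4k)^{-2}N^{-1/2}$.*

**Proof.** The error is at most $2$, so we may assume that the claimed bound is smaller than a small constant. As $F(4k)\le Lk^{-\gamma}$, this gives $N>3k$. Divide all the weights $A^i,\hat A^i$ by the normalizing constant of Lemma 5.2, which leaves (4) unchanged. Let $a^i=\mathbb E_TA^i$, and let $i+\tau^i$ be the last site of the run containing $i$. Write $i\sim i'$ if some run meets both windows, and put
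$$W=\sum_ia^i,\qquad W_\ell=\sum_ia^i\mathbb 1\{\ell<\tau^i<k\},\qquad V=\sum_{i\sim i'}a^ia^{i'}.$$
Lemma 5.3 gives
$$\mathbb EW\le CNk^{1-\gamma},\qquad\mathbb EW_\ell\le CNk^{1-\gamma}\ell^{1-\gamma}\mathbb 1_{\{\ell<k-1\}},\qquad\mathbb EV\le CNk^{2-\gamma}.\tag{10}$$
For the last bound, recall that $a^i\le1$. The pairs with $|i-i'|\le4k$ contribute at most $9kW$. If $i'-i>4k$ and $i\sim i'$, one run contains $[i+3k,i']$. Such pairs contribute at most $CN\sum_{d>k}d^{1-\gamma}$ in expectation.

*Step 1: the random sums.* Put
$$R_j=S_j-\sum_{l\in\mathcal J,\ l\le j}c_lB_{l,j},\qquad j\in\mathcal J,$$
and define $\hat R_j$ in the same way, keeping the true $c_l$. Let $\Phi$ be any $R_j$ or $B_{l,j}$. By Lemmas 5.1 and 5.2,
$$\mathbb E_T[A\Phi]=a\,\mathbb E_T\Phi,\qquad\mathbb E_T|A\Phi|^2\le Ca^2 .$$
Given the holding times, windows with $i\not\sim i'$ are independent. Therefore $\xi(\Phi)=|\sum_i(A^i\Phi^i-a^i\mathbb E_T\Phi^i)|$ satisfies $\mathbb E_T\xi(\Phi)^2\le CV$.

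Let $\Delta$ be the error on the nuisance parameters, defined in Lemma 5.4, and let $\mathcal H_1=\{k\Delta\le1\}$. On this event
$$|\ln(\hat A/A)|\le4\sqrt k\,\Delta,\qquad|\hat\Phi-\Phi|\le Ck\Delta G,\qquad G=1+|Z_0|+k^{-1}\sum_{l=1}^k|Z_l| .$$
Consequently, on $\mathcal H_1$,
$$e(\Phi):=\Big|\sum_i\hat A^i\hat\Phi^i-\sum_ia^i\mathbb E_T\Phi^i\Big|\le\xi(\Phi)+Ck\Delta\,\xi'(\Phi),$$
where $\xi'(\Phi)=\sum_iA^i(|\Phi^i|+G^i)$. Minkowski's inequality gives $\mathbb E_T\xi'(\Phi)^2\le CW^2$.

Take nonnegative weights $q(\Phi)$ which depend only on the holding times and have total at most $1$. By (10), Lemma 5.4 and $\gamma>2$,
$$\mathbb 1_{\mathcal H_1}\Big(\sum_\Phi q(\Phi)e(\Phi)^2\Big)^{1/2}\preceq(Nk^{2-\gamma})^{1/2}+N^{1/2}k^{2-\gamma}\le2Nk^{1-\gamma}\zeta.\tag{11}$$

*Step 2: stability of the system.* Put
$$\pi_l=v\sum_ia^i\mathbb 1\{\tau^i=l\},\qquad P_j=\sum_{l\ge j}\pi_l .$$
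By Lemma 5.1, the sum $\sum_ia^i\mathbb E_TB^i_{l,j}$ equals $P_j$ if $l=j$, and has modulus at most $\pi_l$ if $l<j$.

Suppose that $P_k>0$, and let $\kappa=P_1/P_k\ge1$. Set $q_j=\pi_j/P_1+1/\ell$ for $j\le\ell$ and $q_k=1$, so that $\sum_jq_j\le3$. With all indices in $\mathcal J$, define
$$\|x\|_q^2=\sum_jq_j|x_j|^2,\qquad\mathcal E^2=\ell\sum_jq_j\sum_{l\le j}e(B_{l,j})^2 .$$
Let $r$ be the image of a vector $x$ under the matrix of (4). We claim that
$$6\kappa\mathcal E\le P_k\quad\Longrightarrow\quad\|x\|_q\le6\kappa\|r\|_q/P_k.\tag{12}$$
Put $\varrho_j=|r_j|+\sum_{l\le j}e(B_{l,j})|x_l|$. Since $q_l\ge1/\ell$, the Cauchy–Schwarz inequality gives $\|\varrho\|_q\le\|r\|_q+\mathcal E\|x\|_q$. With $\Sigma_j=\sum_{l\le j\wedge\ell}\pi_l|x_l|$, row $j$ of the system yields
$$P_j|x_j|\le\varrho_j+\Sigma_{j-1}.$$
As $P_{j+1}=P_j-\pi_j$, it follows for $j\le\ell$ that
$$P_{j+1}\Sigma_j\le P_{j+1}\Sigma_{j-1}+\pi_j(\varrho_j+\Sigma_{j-1})=P_j\Sigma_{j-1}+\pi_j\varrho_j .$$
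Summing over $j$, we get $P_k\Sigma_\ell\le\sum_{j\le\ell}\pi_j\varrho_j\le P_1\|\varrho\|_q$. Thus $P_k|x_j|\le\varrho_j+\kappa\|\varrho\|_q$ for every $j\in\mathcal J$, and
$$P_k\|x\|_q\le3\kappa\|\varrho\|_q\le3\kappa\|r\|_q+3\kappa\mathcal E\|x\|_q .$$
This proves (12).

Under the condition in (12), the system is therefore nonsingular. Taking $x=\hat c-c$ gives
$$|\hat c_k-c_k|\le6\kappa\|r\|_q/P_k,\qquad r_j=\sum_i\hat A^i\hat R^i_j .\tag{13}$$
By Lemma 5.1, $|r_j|\le e(R_j)+vW_\ell\mathbb 1_{\{j=k\}}$.

*Step 3: conclusion.* A run of length at least $4k$ inside the segment contains at least $k$ windows, each with $a^i=1$ and $\tau^i\ge k$. By Lemma 5.3(b), the event $\mathcal H_2=\{P_k\ge cNkF(4k)\}$ fails with probability at most $C/(NF(4k))$.

Let $\Lambda=1/(k^\gamma F(4k))$. Since $P_1\le vW$, (10) gives
$$\mathbb 1_{\mathcal H_2}\,\kappa/P_k\preceq\Lambda^2/(Nk^{1-\gamma}).$$
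The weights in $\mathcal E^2$ have total at most $6\ell^2$. Hence (10) and (11) show that, after multiplication by the indicator of $\mathcal H_1\cap\mathcal H_2$,
$$\frac{\kappa\mathcal E}{P_k}\preceq\Lambda^2\ell\zeta,\qquad\frac{\kappa\|r\|_q}{P_k}\preceq\Lambda^2\big(\zeta+\ell^{1-\gamma}\mathbb 1_{\{\ell<k-1\}}\big).\tag{14}$$
Let $\mathcal H=\mathcal H_1\cap\mathcal H_2\cap\{6\kappa\mathcal E\le P_k\}$. Then
$$\mathbb P(\mathcal H^c)\le C\Big[\frac{k^2}N+\frac1{NF(4k)}+(\Lambda^2\ell\zeta)^\eta\Big].\tag{15}$$
On $\mathcal H$, (7) gives
$$|\check g^*(t)-g^*(t)|\le Ce^{\sigma^2t^2/k}|\hat c_k-c_k|+Ck\Delta.\tag{16}$$

In case 1, $\Lambda\le C$, $kN^{-1/2}\le\zeta$, and the second bound in (14) is at most $C\zeta$. Also $\ell\zeta\le C\zeta^{(\gamma-2)/(\gamma-1)}$, so (15) is at most a constant times a positive power of $\zeta$. The result follows from (9), (13) and (16).

In case 2, let $z=F(4k)^{-2}N^{-1/2}$. Then $\Lambda^2\ell\zeta\le z$, $kN^{-1/2}\le Cz$ and $1/(NF(4k))\le z^2$. We conclude in the same way. $\square$

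### 4.2. Proof of Theorems 3.1 and 3.3

For $p=1,\dots,J$, consider the first run of index at least $1$ which starts at or after the beginning of gap $p$. Let $\mathcal A_p$ be generated by the holding times, values and errors preceding this run. Let $\Omega_p\in\mathcal A_p$ be the event that the run starts inside the gap, and put $\Omega=\bigcap_p\Omega_p$. If $\Omega_p$ fails, one run covers the gap. Lemma 5.3(a) therefore gives
$$\mathbb P(\Omega^c)\le CJN^{1-\gamma}\le CJ^2/n.\tag{17}$$

The $\sigma$-fields $\mathcal A_p$ increase, and the segments before gap $p$ are $\mathcal A_p$-measurable. Given $\mathcal A_p$, on $\Omega_p$, segment $p$ is fresh. Suppose that a property of the data fails on any fresh segment with probability at most $p_0\le1$. Successive conditioning gives
$$\mathbb P\big(\Omega\cap\{\text{it fails on at least }J/2\text{ segments}\}\big)\le2^Jp_0^{J/2}.\tag{18}$$
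If $z$ is the bound in Proposition 4.1, we obtain
$$\mathbb P\big(\Omega\cap\{|\hat g^*(t)-g^*(t)|>\sqrt2\,xz\}\big)\le2^J(Cx^{-\eta})^{J/2}.\tag{19}$$
Fix an odd $J>4/\eta$ and integrate. Since the error is bounded, (17) and (19) give $\mathbb E|\hat g^*(t)-g^*(t)|^2\le C(z^2+1/n)$. This proves the pointwise bounds of both theorems. The integrated bound follows from Parseval's formula. $\square$

### 4.3. Proof of Theorem 3.2

As $\|g\|^2\le L$, the final projection does not increase the loss and makes it bounded. We may thus assume that $n$ is large.

Consider (6) on a fresh segment. The variance bound in the proof of Lemma 5.4 gives $\hat m-m\preceq N^{-1/2}$, so replacing $\hat m$ by $m$ changes (6) by a quantity $\preceq N^{-1/2}$. After this replacement, its mean given the holding times is
$$vN^{-1}\,\#\{i\le N-K:\ i\text{ and }i+K\text{ lie in the same run}\}.\tag{20}$$
Terms $i$ and $i'$ are conditionally independent unless a run meets both $\{i,i+K\}$ and $\{i',i'+K\}$. By Lemma 5.3(a), the expected number of such pairs is at most $CN$. So (6) differs from (20) by a quantity $\preceq N^{-1/2}$.

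The expectation of (20) is at most $CK^{1-\gamma}$. By Lemma 5.3(b), applied to runs of length at least $2K$, it exceeds $cK^{1-\gamma}$ except with probability $CK^\gamma/N$. Suppose that $K^{\gamma-1}\le n^{1/3}$, so that $K^\gamma\le n^{2/3}$. For suitable constants, (6) then belongs to $[cK^{1-\gamma},CK^{1-\gamma}]$ except with probability $e^{-8}$.

By (18), $\hat\Gamma(K)$ belongs to this interval for all such $K$, on an event $\Omega'\subset\Omega$ with $\mathbb P(\Omega\setminus\Omega')\le n^{-2}$. On $\Omega'$ we have $\hat K^{\gamma-1}\asymp n^{1/4}$, and hence
$$|\hat\gamma-\gamma|\le C/\ln n.\tag{21}$$

Fix $|t|\le n$ and a possible value of $\hat\gamma$ satisfying (21). The resulting $\ell$ is of the form allowed in Proposition 4.1, and $(1+t^2)^{\hat\gamma}\asymp(1+t^2)^\gamma$. Apply (19) with $x$ a large constant, and take a union bound over the $O(\ln n)$ possible values. On $\Omega'$, outside an event of probability $n^{-2}$,
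$$|\hat g^*(t)-g^*(t)|\le C(1+t^2)^{\gamma/2}\sqrt{\ln n/n}\le\lambda(t).$$
The error after thresholding is then at most $3\min\{|g^*(t)|,\lambda(t)\}$. For $|t|>n$ the error equals $|g^*(t)|\le\lambda(t)$. Integrating in $t$ and using (17), we find
$$\mathbb E\|\tilde g-g\|^2\le C\int\min\Big\{|g^*(t)|^2,\frac{(1+t^2)^\gamma(\ln n)^2}n\Big\}dt+\frac{C(\ln n)^2}n .$$
Split the integral at $|t|=D$. $\square$

### 4.4. Proof of Theorem 3.4 and Corollary 3.1

We use Assouad's lemma in the following form (Tsybakov (2009), Theorem 2.12). If laws indexed by $\{-1,1\}^D$ have Kullback divergence at most $1$ between neighboring vertices, then every estimator of the vertex has maximal expected Hamming error at least $D/(4e)$.

For $\epsilon\in\{-1,1\}^D$ and $0<h\le1/(2D)$, put
$$g_\epsilon(x)=\phi(x)\Big(1+h\sum_{j=D+1}^{2D}\epsilon_j\sin jx\Big).$$
This density has eighth moment $105$ and satisfies **A2**. The Cauchy–Schwarz inequality gives
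$$|g_\epsilon^*(t)-\phi^*(t)|^2\le Ch^2\sum_{D<|j|\le2D}e^{-(t-j)^2/2}.$$
Since $|t|^\nu\le2|j|^\nu+2|t-j|^\nu$ and $\nu<2$, we have $g_\epsilon\in\mathcal G$ as soon as $h^2D^{2\alpha+1}e^{4\rho(2D)^\nu}\le c$. By orthogonality of the sines on $[-\pi,\pi]$, $\|g_\epsilon-g_{\epsilon'}\|^2$ is at least $ch^2$ times the Hamming distance between $\epsilon$ and $\epsilon'$.

Given the holding times, the means of the observations over the runs are independent and sufficient. For a run with $T$ observations and $s=\sigma^2/T$, the mean has density
$$\phi_{1+s}(z)\Big(1+h\sum_j\epsilon_j\,e^{-j^2s/(2(1+s))}\sin\frac{jz}{1+s}\Big)\ge\frac{\phi_{1+s}(z)}2,$$
where $\phi_{1+s}$ is the $\mathcal N(0,1+s)$ density. Changing one sign produces a $\chi^2$ divergence at most $8h^2\exp\{-D^2\sigma^2/(T+\sigma^2)\}$, which increases with $T$. Besides run $0$, only runs $1,\dots,n$ can be observed. So the total Kullback divergence is at most $8h^2(1+n\mathcal I(D))$.

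Choose the largest $h$ which makes this at most $1$ and respects the two previous constraints. Assouad's lemma, applied to the $g_\epsilon$ nearest to the estimator, gives the lower bound $ch^2D$. This is the second assertion.

For the first, use the two densities $\phi(x)(1\pm h\sin tx)$ with $8h^2(1+n\mathcal I(t))=1$. Their Fourier transforms at $t$ are at distance $h(1-e^{-2t^2})$, and the same divergence bound applies.

We turn to the corollary. In case 1,
$$\mathcal I(t)=\int_0^\infty e^{-u}\,\mathbb P\big(T_1+\sigma^2\ge\sigma^2t^2/u\big)\,du=O(|t|^{-2\gamma}).$$
For a Sobolev ball, take $D\asymp n^{1/(2\alpha+2\gamma+1)}$ in Theorems 3.1 and 3.4. For $\rho,\nu>0$, take $D\asymp(\ln n)^{1/\nu}$, with a large constant in the upper bound and a small one in the lower bound.

In case 2, splitting at $T_1=|t|^{2/(1+b)}$ gives $\mathcal I(t)=O(e^{-c'|t|^\delta})$ for some $c'>0$. Take $D\asymp(\ln n)^{1/\delta}$, with a small constant in Theorem 3.3 and a large one in Theorem 3.4. $\square$

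## 5. Appendix

Lemmas 5.1 and 5.2 concern the window starting at $0$. They hold for every configuration of the runs.

**Lemma 5.1.** *Let $\tau$ be the last site of the run containing $0$. For $1\le l<j$,*
$$\mathbb E_TB_{l,j}=v\,\mathbb 1_{\{\tau=l\}}\mathbb E_TU_{l,j},$$
*and for $1\le j\le k$,*
$$\mathbb E_TB_{j,j}=v\,\mathbb 1_{\{\tau\ge j\}},\qquad\mathbb E_TS_j=\sum_{l=1}^jc_l\,\mathbb E_TB_{l,j}.$$
*Consequently $|\mathbb E_TR_j|\le v\,\mathbb 1\{j=k,\ \ell<\tau<k\}$. Moreover $\mathbb E_T|B_{l,j}|^2\le C$ and $\mathbb E_T|R_j|^2\le C$.*

**Proof of Lemma 5.1.** Let $y=X_0-m$ and $\bar U_{l,j}=f^*(\omega)^{j-l}e^{\mathrm i\omega(X_{l+1}+\dots+X_j)}$. Integrate out the errors, using $\mathbb E[(\varepsilon_1-\psi(\omega))e^{\mathrm i\omega\varepsilon_1}]=0$. The variables $B_{l,j}$, $B_{j,j}$ and $S_j$ become respectively
$$y(X_l-X_{l+1})\bar U_{l,j},\qquad y(X_j-m),\qquad[v-y(X_0-X_1)]\bar U_{0,j}.$$
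Now $y$ is centered and independent of $(X_s)_{s>\tau}$.

The first expression vanishes if $l<\tau$ and is centered if $l>\tau$. If $l=\tau$, integration in $y$ gives $v\bar U_{l,j}$. The second expression has mean $v\mathbb 1_{\{\tau\ge j\}}$. The third is centered if $\tau=0$. Otherwise it equals $v\bar U_{0,j}$, whose mean is $v\,c_{\tau\wedge j}\,\mathbb E_TU_{\tau\wedge j,j}$. The identities follow.

The second moments of $B_{l,j}$ and $S_j$ are bounded by Hölder's inequality. For $R_j$ with $j\ge2$, put $p=\ell\wedge(j-1)$. Summation by parts gives
$$\sum_{l=1}^pc_l(Z_l-Z_{l+1})U_{l,j}=c_1Z_1U_{1,j}-c_pZ_{p+1}U_{p,j}+\sum_{l=2}^pZ_l\big(c_l-c_{l-1}e^{\mathrm i\omega Z_l}\big)U_{l,j}.$$
The bracket has modulus at most $|c_l-c_{l-1}|+|\omega c_{l-1}Z_l|$. By **A2** and $|1-f^*(\omega)|\le C|\omega|$,
$$|\omega|\sum_l|c_l|\le\int|g^*|+|\omega|\int|(g^*)'|\le L,\qquad\sum_l|c_l-c_{l-1}|\le C.$$
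By (7), also $|\psi(\omega)|\sum_l|c_l|\le C$. Minkowski's and Hölder's inequalities complete the proof. $\square$

**Lemma 5.2.** *Let $s_0=1-|f^*(\omega_0)|^2$, and divide $A$ by $(1-s_0/\sqrt k)^k$. Let $M$ be the number of pairs $\{k+2p-1,k+2p\}$, $1\le p\le k$, whose two sites lie in different runs. Let $\mathcal F_s$ be generated by all the holding times and by $(X_u,\varepsilon_u)_{u\le s}$. There is a number $a$, depending on the configuration only through $M$ and equal to $1$ if $M=0$, such that*
$$\mathbb E[A\mid\mathcal F_k]=a,\qquad\mathbb E[A^2\mid\mathcal F_k]\le Ca^2,\qquad0<a\le e^{-cM/\sqrt k}.$$

**Proof of Lemma 5.2.** Let $(Z,Z')$ be the observations of pair $p$, and condition on $\mathcal F_{k+2p-2}$.

Suppose that the two sites lie in one run, and condition also on its value. Then $e^{\mathrm i\omega_0Z'}-e^{\mathrm i\omega_0Z}$ is centered, and $H(Z,Z')$ has mean $1-\mathbb E\cos\omega_0(Z-Z')=s_0$.

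If they lie in different runs, $Z'$ is independent of $Z$ and of the past, and the mean is $s_1=1-|\chi|^2$. By (7) and (8),
$$s_1-s_0=|f^*(\omega_0)|^2\big(1-|g^*(\omega_0)|^2\big)\ge c.$$
Conditioning successively from the last pair to the first gives
$$a=\Big(\frac{1-s_1/\sqrt k}{1-s_0/\sqrt k}\Big)^M\le e^{-cM/\sqrt k}.$$
Each factor $1-H/\sqrt k$ has conditional mean at least $7/8$ and conditional variance at most $16/k$. Its second moment is thus at most $1+21/k$ times its squared mean, which proves the bound on $A^2$. $\square$

**Lemma 5.3.** *On a fresh segment the following hold.*

(a) *The probability that one run contains $[i,i+d]$ is at most $C(d+1)^{1-\gamma}$. This is also true for the original sequence.*

(b) *If $\mathbb P_r(T_r\ge d)\ge p$ for all $r$, the segment contains at least $cNp$ runs of length at least $d$, except with probability $C/(Np)$.*

(c) *$\mathbb Ea^i\le Ck^{1-\gamma}$ and $\mathbb E[a^i\mathbb 1\{\ell<\tau^i<k\}]\le C\ell^{1-\gamma}k^{1-\gamma}$.*

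**Proof of Lemma 5.3.** (a) The probability that a run starts at a given site and has length at least $j$ is at most $Lj^{-\gamma}$. Summing over the starting sites gives $L\sum_{j>d}j^{-\gamma}$. For the original sequence, add $\mathbb P(T_0>d)$.

(b) The index of the run containing a given site is a stopping time. Hence the following runs obey the same conditional bounds. Their conditional means are at most $\mu=L\sum_jj^{-\gamma}$, and their conditional second moments are bounded since $\gamma>2$.

By (a), the run containing site $1$ ends before $N/2$ except with probability $C/N$. By Chebyshev's inequality for martingales, the next $r_0=\lfloor N/(4\mu)\rfloor$ runs have total length at most $N/2$ except with probability $C/N$. The number of them with length at least $d$ stochastically dominates a binomial variable with parameters $(r_0,p)$. Apply Chebyshev's inequality again.

(c) Let $r=\lceil k^{3/4}\rceil$, and let $T'_1,\dots,T'_r$ be the lengths of the runs following the one containing $i+k$. Consider three events:

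- the run containing $i+k$ ends before $i+2k$;
- at least $r/(2L)$ of the $T'_j$ equal $1$;
- $\sum_jT'_j\le k$.

If all three occur, at least $r/(2L)$ runs of length one lie in $[i+k+1,i+3k]$. Then $M\ge r/(4L)$ and $a^i\le\exp(-ck^{1/4})$.

The first event fails with probability at most $Ck^{1-\gamma}$, by (a). The second fails with probability at most $e^{-cr}$, by binomial comparison. For the third we truncate, as in Fuk and Nagaev (1971). With $y=k/(8\gamma)$ and $u=\gamma(\ln k)/k$, we have $e^{u(T\wedge y)}\le1+uTk^{1/8}$. Therefore
$$\mathbb P\Big(\sum_jT'_j>k\Big)\le rLy^{-\gamma}+e^{-uk}(1+\mu uk^{1/8})^r\le Ck^{3/4-\gamma}.$$
This proves the first bound.

For the second, condition on the holding times up to that of the run containing $i$. They determine the event $\{\ell<\tau^i<k\}$, which has probability at most $C\ell^{1-\gamma}$. On this event a new run starts no later than $i+k$, so the preceding argument applies conditionally. $\square$

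**Lemma 5.4.** *On a fresh segment, let*
$$\Delta=|\hat m-m|+|\hat w-w|+|\hat\chi-\chi|+\sup_{|u|\le\omega_0}|\hat\psi(u)-\psi(u)|,$$
*with $\Delta=\infty$ if a denominator in (3) vanishes. Then $\mathbb E(\Delta\wedge1)^2\le C/N$.*

**Proof of Lemma 5.4.** Let $p$ be the proportion of the pairs $(i,i+1)$ which lie in one run. By **A3** and Lemma 5.3(b) with $d=2$, we have $p\ge c$ except with probability $C/N$.

Replace every average $\langle\cdot\rangle$ in the definition of the estimators by $\mathbb E_T\langle\cdot\rangle$. Then $\hat m,\hat w,\hat\chi$ become $m,w,\chi$. With $m_4=\mathbb E(Y_0-m)^4$, the mixed moments become
$$\mu_{11}=pv,\qquad\mu_{31}=p(m_4+3v\sigma^2),\qquad\mu_{22}=w^2+p(m_4-v^2).$$
Hence $(\mu_{31}-\mu_{22}+w^2)/\mu_{11}=3w-2v$, so that $\hat v$ becomes $v$ and $\hat v/\hat\mu_{11}$ becomes $1/p$. Next, with $\Theta(u)=\mathbb E[(Y_0-m)e^{\mathrm iuY_0}]f^*(u)$,
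$$\mathbb E_T\langle(z-m)e^{\mathrm iuz'}\rangle=p\,\Theta(u),\qquad\mathbb E_T\langle(z'-m)e^{\mathrm iuz'}\rangle=\Theta(u)+g^*(u)f^*(u)\psi(u).$$
Thus $\hat\psi$ becomes $\psi$.

It remains to control the averages. By Lemma 5.3(a), the expected number of couples $(i,i')$ for which a run meets both $\{i,i+1\}$ and $\{i',i'+1\}$ is at most $CN$. So
$$\mathbb E\big|\langle\Psi\rangle-\mathbb E_T\langle\Psi\rangle\big|^2\le C/N\qquad\text{whenever }|\Psi(z,z')|\le(1+|z|+|z'|)^4 .$$
Let $\Xi$ be the largest such deviation over the monomials of degree at most $4$ and the functions $e^{\mathrm iuz'}$, $ze^{\mathrm iuz'}$, $z'e^{\mathrm iuz'}$ with $|u|\le\omega_0$. A supremum in $u$ is at most the value at $0$ plus the integral of the modulus of the derivative. Hence $\mathbb E\Xi^2\le C/N$.

On $\{p\ge c\}$, the denominators $pv$ and $|g^*(u)f^*(u)|$ are bounded below, by (7) and (8). The estimators are therefore Lipschitz functions of the averages in a fixed neighborhood of their conditional means. This gives $\Delta\wedge1\le C\Xi+\mathbb 1_{\{p<c\}}$, and the lemma follows. $\square$

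## References

[1] Barry, D. and Hartigan, J.A. (1992) Product partition models for change point problems. *Ann. Statist.* **20**, 260-279.

[2] Carroll, R.J. and Hall, P. (1988) Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184-1186.

[3] Comte, F., Dedecker, J. and Taupin, M.-L. (2008) Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* **17**, 87-112.

[4] Comte, F. and Taupin, M.-L. (2003) Penalized contrast estimator for density deconvolution with mixing variables. Preprint.

[5] Davydov, Yu.A. (1973) Mixing conditions for Markov chains. *Theory Probab. Appl.* **18**, 312-328.

[6] Delaigle, A. and Meister, A. (2008) Density estimation with heteroscedastic error. *Bernoulli* **14**, 562-579.

[7] Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.

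[8] Fuk, D.Kh. and Nagaev, S.V. (1971) Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643-660.

[9] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303-323.

[10] Kotlarski, I. (1967) On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20**, 69-76.

[11] Kulik, R. (2008) Nonparametric deconvolution problem for dependent sequences. *Electron. J. Statist.* **2**, 722-740.

[12] Lacour, C. (2008) Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.* **99**, 787-814.

[13] Li, T. and Vuong, Q. (1998) Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65**, 139-165.

[14] Maillet, R. and Szymanski, G. (2024) Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.

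[15] Masry, E. (1991) Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory* **37**, 1105-1115.

[16] Nemirovsky, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[17] Rogozin, B.A. (1973) An estimate of the remainder term in limit theorems of renewal theory. *Theory Probab. Appl.* **18**, 662-677.

[18] Taqqu, M.S. and Levy, J.B. (1986) Using renewal processes to generate long-range dependence and high variability. In *Dependence in Probability and Statistics*, Birkhäuser, 73-89.

[19] Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation.* Springer.

[20] Yao, Y.-C. (1984) Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches. *Ann. Statist.* **12**, 1434-1447.
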